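# Fully Distributed Adaptive Controllers for Byzantine-Resilient Cooperative Output Regulation over Fixed Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cooperative output regulation of heterogeneous linear subsystems, at most $f$ of which are Byzantine and send arbitrary messages. The graph is directed, fixed and unknown, and the links are free of noise and delay. Each subsystem knows $f$, the exosystem matrix, and the identifiers of itself and its neighbors, and it may measure part of the exosystem state. We design an adaptive observer that transmits one estimate and one integer. Suppose that every source component left by the deletion of at most $2f$ subsystems is jointly detectable. Then all normal subsystems recover the exogenous signal from any initial state, with bounds on gains and errors that do not depend on the attack. If the exosystem has no decaying modes, any exponential rate can be prescribed. When the condition fails, no well-posed deterministic observer succeeds, even with full knowledge of the network and unlimited messages. Under standard regulator assumptions, controllers follow for nominal and for slightly uncertain subsystems. When all informed subsystems measure the same output, an estimate of that output can replace the state estimate in the messages.

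## I. Introduction

In cooperative output regulation, a group of subsystems has to track references and reject disturbances produced by an exosystem that only some of them can measure. The usual solution gives each subsystem a distributed observer of the exosystem [2]. A design is fully distributed if it uses no global information about the communication graph.

Li, Chen and Ding [1] gave a fully distributed adaptive observer for every directed graph in which the informed subsystems reach all the others. Later work treats output exchange on directed graphs [3], followers that do not know the leader's dynamics [4], bounded disturbances [5], unstable leaders on switching networks [6], and measurements that are only jointly detectable [7], [8]. These designs assume that every subsystem follows the protocol. One false message stream is enough to bias the observer of [1].

Subsystems that may send anything are called Byzantine. The standard defense is to discard extreme received values [9]. This idea underlies resilient distributed observers [10], leader-follower consensus [11] and output regulation [12], and it has been extended to multi-hop relays [13]. A local switching rule is studied in [14].

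The closest work is that of Mitra and Sundaram [10], in discrete time. They show that no cut made of two possible fault sets may separate a subsystem from the measurements it needs. Their algorithm requires more: the graph must be strongly robust with respect to the subsystems that can individually detect each unstable eigenvalue. For static values, cut conditions are known to be attainable by flooding messages labeled with their paths [15], or by decoding with a model of the whole network [16]. To our knowledge, no fully distributed observer whose order and message dimension are independent of the network has attained the cut condition.

This paper constructs such an observer, for fixed graphs with ideal links, a known exosystem matrix and identifiable neighbors. Under a cut condition, it converges with bounds that are uniform over all attacks (Theorem 1). If the subsystems share one description of the possible fault sets, no well-posed deterministic observer works under a weaker condition (Theorem 2). In the measurement setting of [1], with at most $f$ faults, the condition asks for $2f+1$ disjoint paths from the informed subsystems to each uninformed one. The case $f=0$ is the hypothesis of [1]. Nominal and robust regulation follow under the usual assumptions (Theorems 3 and 4). The last part of the paper reduces the messages to output estimates when there is a common measured output (Theorem 5).

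Several ingredients are borrowed:

- Projecting the coupling onto the locally undetectable subspace comes from [7], [8].
- Searching through candidates until an error integral stops growing goes back to Mårtensson [17]. An and Yang [18] applied it to sensor attacks in a centralized observer.
- Catching up with a neighbor's counter resembles the view changes of [19].
- Cuts adapted to partial knowledge appear in [20].

The new step is an estimate, valid at every instant, for the subsystems that currently suspect the wrong set. It allows one observer per subsystem to carry out the search without agreement on who is faulty.

## II. Cooperative Output Regulation with Byzantine Subsystems

### A. Problem Statement

The subsystems are indexed by a finite set $\mathcal V$ of positive integers, called identifiers. Their dynamics are

$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iv,\tag{1}$$

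with $x_i\in\mathbf R^{n_i}$ and $e_i\in\mathbf R^{p_i}$. The exogenous signal $v\in\mathbf R^q$ and the measurement of subsystem $i$ satisfy

$$\dot v=Sv,\qquad y_i=F_iv.\tag{2}$$

Subsystem $i$ knows $S$ and its own $F_i$, which may be zero. In [1], $F_i=F$ for the informed subsystems and $F_i=0$ for the uninformed ones.

Subsystem $i$ receives messages from its neighbor set $\mathcal N_i$ in a fixed directed graph $\mathcal G$, and it knows the identifier of each sender. A *source component* of a directed graph is a strongly connected component that no edge enters from outside.

An unknown fixed set $Z\subseteq\mathcal V$ is Byzantine, and the members of $\mathcal H=\mathcal V\setminus Z$ are *normal*. Byzantine subsystems may know everything, collude, and send different messages to different recipients. We call their messages an *attack*.

Subsystem $i$ has a family $\mathcal Z_i$ of finite sets of identifiers, which it regards as plausible fault sets. Throughout, $Z\in\mathcal Z_i$ for all $i\in\mathcal H$. The two main examples need no global information about $\mathcal G$:

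- the *$f$-total model*, $\mathcal Z_i=\{Z':|Z'|\le f\}$;
- the *$f$-local model*, $\mathcal Z_i=\{Z':|Z'\cap\mathcal N_i|\le f\}$.

Fix a rate $\alpha\ge0$. Let $\mathcal U_i$ be the undetectable subspace of $(S+\alpha I,F_i)$. This is the largest $S$-invariant subspace of $\ker F_i$ on which all eigenvalues of $S$ have real part at least $-\alpha$. A set $W\subseteq\mathcal V$ is *jointly detectable* if $\bigcap_{i\in W}\mathcal U_i=\{0\}$. If no eigenvalue of $S$ has negative real part, this notion does not depend on $\alpha$.

A nonempty set $W\subseteq\mathcal H$ is *enclosed* if there is a set $Z'$, disjoint from $W$, such that

$$Z'\in\mathcal Z_i\quad\text{and}\quad\mathcal N_i\subseteq W\cup Z\cup Z'\qquad\text{for all }i\in W.\tag{3}$$

In words, all information that enters $W$ passes through faulty subsystems or through a set that every member of $W$ may suspect.

*Assumption 1:* Every enclosed set is jointly detectable.

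*Assumption 2:* For $i\in\mathcal H$, the pair $(A_i,B_i)$ is stabilizable, and $\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&0\end{smallmatrix}\right]$ has rank $n_i+p_i$ at each eigenvalue $\lambda$ of $S$.

The *resilient regulation problem* asks that, for all initial states, all attacks and all $i\in\mathcal H$, (i) $x_i(t)\to0$ when $v=0$, and (ii) $e_i(t)\to0$ for every $v(0)$. Requirement (i) concerns convergence, not Lyapunov stability.

We need two facts about graphs. The second is a form of an estimate behind [7], [8].

**Lemma 1.** Consider a finite directed graph with neighbor sets $\mathcal M_i$ and Laplacian $\mathcal L$. Attach an orthogonal projector $\Pi_i$ on $\mathbf R^r$ to each node, and suppose that $\bigcap_{i\in W}\operatorname{im}\Pi_i=\{0\}$ for every source component $W$.

(a) There is a constant $c$ such that, for all vectors $\epsilon_i\in\mathbf R^r$,

$$\sum_i\|\epsilon_i\|^2\le c\sum_i\Big(\|(I-\Pi_i)\epsilon_i\|^2+\sum_{j\in\mathcal M_i}\|\epsilon_i-\epsilon_j\|^2\Big).$$

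(b) There are $G=\operatorname{diag}(g_i)>0$ and $\lambda_0>0$ such that $\eta^T(G\mathcal L\otimes I)\eta\ge\lambda_0\|\eta\|^2$ whenever $\eta_i\in\operatorname{im}\Pi_i$ for all $i$.

*Proof.* (a) Suppose that the sum on the right vanishes. On a source component the $\epsilon_i$ are equal and lie in every $\operatorname{im}\Pi_i$, so they are zero. Every node is reachable from a source component, so all $\epsilon_i$ are zero. The quadratic form is therefore positive definite.

(b) On each strongly connected component $W$, let $(g_i)_{i\in W}$ be a positive left null vector of the Laplacian of the induced subgraph. The diagonal block of the quadratic form that belongs to $W$ equals

$$\sum_{i\in W}g_i\Big(\frac12\sum_{j\in\mathcal M_i\cap W}\|\eta_i-\eta_j\|^2+|\mathcal M_i\setminus W|\,\|\eta_i\|^2\Big).$$

If it vanishes, the $\eta_i$, $i\in W$, are equal. Their common value is zero, by hypothesis if $W$ is a source component and by the last term otherwise. So each diagonal block is positive definite on the given subspace.

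Number the components so that edges between them lead to higher numbers, and multiply the weights of component $m$ by $\delta^m$. In the variables $\delta^{m/2}\eta_i$, the diagonal blocks are unchanged and the others are $O(\delta^{1/2})$. A small $\delta>0$ gives the claim. ∎

### B. Distributed Adaptive Controller Design

All subsystems use one list $Z_1,Z_2,\dots$ of finite sets of positive integers, in which every plausible set occurs infinitely often. For example, list the subsets of $\{1\}$, then those of $\{1,2\}$, and so on. This list is independent of the network. In the $f$-total model, sets with more than $f$ elements can be omitted.

Let $\Pi_i$ be the orthogonal projector onto $\mathcal U_i$, and let the rows of $R_i$ be an orthonormal basis of $\mathcal U_i^\perp$. With $S_i=R_iSR_i^T$,

$$R_iS=S_iR_i,\qquad F_i=F_iR_i^TR_i,\qquad R_i\Pi_i=0.\tag{4}$$

By maximality of $\mathcal U_i$, the pair $(S_i+\alpha I,F_iR_i^T)$ is detectable. Choose $\bar L_i$ so that $S_i+\alpha I+\bar L_iF_iR_i^T$ is Hurwitz, and put $L_i=R_i^T\bar L_i$.

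Subsystem $i$ keeps an estimate $\xi_i$, a scalar $d_i\ge0$ and an integer counter $k_i\ge1$. It transmits $(\xi_i,k_i)$. Denote by $(\xi_{ij},k_{ij})$ the pair that $i$ receives from $j$, which equals $(\xi_j,k_j)$ when $j$ is normal. When $j$ is Byzantine, $\xi_{ij}$ is any piecewise continuous signal, and $k_{ij}$ is any right-continuous piecewise constant signal.

Subsystem $i$ suspects the set $Z_{k_i}$ and trusts $\mathcal T_i=\mathcal N_i\setminus Z_{k_i}$. Its observer is

$$\begin{aligned}\dot\xi_i&=S\xi_i+L_i(F_i\xi_i-y_i)-k_i\Pi_i\sum_{j\in\mathcal T_i}(\xi_i-\xi_{ij}),\\ \dot d_i&=\tau_ie^{2\alpha t}\sum_{j\in\mathcal T_i}\|\xi_i-\xi_{ij}\|^2,\end{aligned}\tag{5}$$

with any $\tau_i>0$. A shift of the local time origin only changes $\tau_i$, so no common time origin is needed. The counter $k_i$ increases by one whenever one of the following holds:

- (J1) $d_i\ge k_i!$;
- (J2) $i\in Z_{k_i}$ or $Z_{k_i}\notin\mathcal Z_i$;
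- (J3) $k_{ij}>k_i$ for some $j\in\mathcal T_i$.

Increments take no time. They are repeated, in any order, until no rule applies to any normal subsystem, and the counters at time $t$ are the resulting values. The next lemma shows in particular that this process ends. We state it in a form that also serves in Section III-C.

**Lemma 2.** Consider observers that are linear in the estimates between increments and whose counters obey (J1)–(J3). Fix the initial state. Suppose that signals $\epsilon_i\in\mathbf R^r$, $i\in\mathcal H$, with fixed initial values satisfy

$$\dot\epsilon_i=h_i-k_i\Pi_i\sum_{j\in\mathcal T_i}(\epsilon_i-\epsilon_{ij}),\qquad\dot d_i=\tau_i\sum_{j\in\mathcal T_i}\|\epsilon_i-\epsilon_{ij}\|^2,\tag{6}$$

where $\epsilon_{ij}=\epsilon_j$ for $j\in\mathcal H$. Let the $\Pi_i$ be orthogonal projectors with $\bigcap_{i\in W}\operatorname{im}\Pi_i=\{0\}$ for every enclosed set $W$. Put $\omega=\sum_{i\in\mathcal H}\|(I-\Pi_i)\epsilon_i\|^2$, and assume that

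$$\omega(t)+\int_0^t\omega\le c_0,\qquad\int_0^t\|h\|^2\le c_0+c_0\int_0^t\|\epsilon\|^2,\tag{7}$$

with $c_0$ independent of $t$ and of the attack. Then the solution exists on $[0,\infty)$ and $\epsilon(t)\to0$. Moreover, there are $k^*$ and $c$, independent of the attack, such that

$$k_i(t)\le k^*,\qquad d_i(t)<k^*!,\qquad\|\epsilon(t)\|^2\le c\,k^*!\qquad(t\ge0,\ i\in\mathcal H).$$

*Proof.* Take $k\ge2$ such that $Z_k=Z$, $k>k_i(0)$ and $(k-1)!\ge d_i(0)$ for all $i\in\mathcal H$. There are arbitrarily large such $k$. Below, $c,c_1,c_2$ denote constants independent of $k$, $t$ and the attack, and $c$ may change from line to line.

Let $T\in[0,\infty]$ be the first instant at which a normal counter is raised to $k+1$. Before $T$ there are finitely many increments, separated by linear dynamics, so the solution exists. For $t<T$, set

$$\mathcal I(t)=\{i\in\mathcal H:k_i(t)<k\},\qquad\rho(t)=\sum_{i\in\mathcal I(t)}\sum_{j\in\mathcal T_i}\|\epsilon_i-\epsilon_{ij}\|^2.$$

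Each subsystem belongs to $\mathcal I$ during an initial interval, possibly empty. On that interval $d_i<(k-1)!$, because (J1) does not apply. Hence

$$\int_0^t\rho\le(k-1)!\sum_{i\in\mathcal H}\tau_i^{-1}.\tag{8}$$

*Step 1: subsystems whose counters are below $k$.* Fix $t<T$, and let $i\in\mathcal I$ and $j\in\mathcal T_i\cap\mathcal H$. Since (J3) does not apply, $k_j\le k_i$, and so $j\in\mathcal I$. The sets $\mathcal M_i=\mathcal T_i\cap\mathcal H$ therefore define a directed graph on $\mathcal I$.

Let $W$ be a source component of this graph. Counters do not decrease along edges and $W$ is strongly connected, so all members of $W$ have the same counter $\kappa$. Since (J2) does not apply, $Z_\kappa$ is disjoint from $W$ and belongs to $\mathcal Z_i$ for all $i\in W$. Also, for $i\in W$,

$$\mathcal N_i\subseteq\mathcal M_i\cup Z\cup Z_\kappa\subseteq W\cup Z\cup Z_\kappa .$$

Thus $W$ is enclosed, and Lemma 1(a) applies. There are finitely many directed graphs on subsets of $\mathcal H$, so one constant serves for all of them:

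$$\sum_{i\in\mathcal I(t)}\|\epsilon_i(t)\|^2\le c\,\big(\rho(t)+\omega(t)\big).\tag{9}$$

*Step 2: a Lyapunov estimate.* Let $\mathcal L$ be the Laplacian of the subgraph induced by $\mathcal H$. Its source components are enclosed, as one sees by taking $Z'=Z$ in (3). Take $G$ and $\lambda_0$ from Lemma 1(b), and define

$$\eta_i=\Pi_i\epsilon_i,\qquad V=\frac12\sum_{i\in\mathcal H}g_i\|\eta_i\|^2 .$$

Let $\hat\eta_i=0$ for $i\in\mathcal I$ and $\hat\eta_i=\eta_i$ otherwise. By (9),

$$\|\epsilon-\hat\eta\|^2\le c(\rho+\omega).\tag{10}$$

A normal subsystem outside $\mathcal I$ has counter $k$, so it trusts exactly its normal neighbors. Therefore

$$\dot V=\sum_{i\in\mathcal H}g_i\eta_i^Th_i-k\,\hat\eta^T(G\mathcal L\otimes I)\epsilon-\sum_{i\in\mathcal I}g_ik_i\,\eta_i^T\sum_{j\in\mathcal T_i}(\epsilon_i-\epsilon_{ij}).\tag{11}$$

The first term is at most $c(\|\epsilon\|^2+\|h\|^2)$. By Young's inequality and (9), the last term is at most $kc(\rho+\omega)$ in absolute value. For the middle term, Lemma 1(b) and (10) give

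$$\hat\eta^T(G\mathcal L\otimes I)\epsilon\ge\frac{\lambda_0}2\|\hat\eta\|^2-c\|\epsilon-\hat\eta\|^2\ge\frac{\lambda_0}4\|\epsilon\|^2-c(\rho+\omega).$$

Consequently,

$$\dot V\le-\frac{k\lambda_0}4\|\epsilon\|^2+c(\|\epsilon\|^2+\|h\|^2)+kc(\rho+\omega).\tag{12}$$

Integrating and using (7) and (8), we obtain

$$V(t)+\Big(\frac{k\lambda_0}4-c_1\Big)\int_0^t\|\epsilon\|^2\le c_1\,k!.$$

For $k\ge8c_1/\lambda_0$ and $t<T$, it follows that

$$V(t)\le c_1k!,\qquad\int_0^t\|\epsilon\|^2\le\frac{8c_1}{\lambda_0}(k-1)!.\tag{13}$$

*Step 3: no normal counter passes $k$.* Up to and including the instant at which subsystem $i$ leaves $\mathcal I$, we have $d_i\le(k-1)!$. Afterwards it trusts only normal neighbors, so $\dot d_i\le c\|\epsilon\|^2$. By (13) and continuity, $d_i\le c_2(k-1)!$ up to and including time $T$.

Now fix $k=k^*$ with all the properties above and with $k>c_2$. Suppose that $T<\infty$, and consider the first increment of a normal counter from $k$ to $k+1$.

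- Rule (J1) cannot cause it, because $d_i\le c_2(k-1)!<k!$.
- Rule (J2) cannot cause it, because $Z_k=Z\in\mathcal Z_i$ and $i\notin Z$.
- Rule (J3) cannot cause it, because all trusted neighbors are normal and none has yet passed $k$.

Hence $T=\infty$. The bound on $\epsilon$ follows from (7), (13) and $\|\epsilon\|^2=\|\eta\|^2+\omega$.

Finally, $\epsilon\in L_2$ by (13), and $h\in L_2$ by (7). Since $d_i$ and $k_i$ are bounded, (6) gives $\dot\epsilon\in L_2$. Therefore $\epsilon(t)\to0$. ∎

We can now state the main result.

**Theorem 1.** Suppose that Assumption 1 holds. For every $v(0)$ and every initial state of the observer (5) with rules (J1)–(J3), there are constants $k^*$ and $C$ with the following property. Under every attack, the solution exists on $[0,\infty)$, and each normal subsystem satisfies

$$k_i(t)\le k^*,\qquad\|\xi_i(t)-v(t)\|\le Ce^{-\alpha t},\qquad\lim_{t\to\infty}e^{\alpha t}(\xi_i(t)-v(t))=0.\tag{14}$$

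Each $k_i$ changes finitely many times, and each $d_i$ has a finite limit. If Assumption 1 fails, the limit in (14) fails for some initial state and some attack.

*Proof.* Put $\epsilon_i=e^{\alpha t}(\xi_i-v)$ and $\epsilon_{ij}=e^{\alpha t}(\xi_{ij}-v)$. Then (6) holds with $h_i=(S+\alpha I+L_iF_i)\epsilon_i$, which gives the second inequality in (7). By (4),

$$\frac{d}{dt}R_i\epsilon_i=(S_i+\alpha I+\bar L_iF_iR_i^T)R_i\epsilon_i .$$

So $(I-\Pi_i)\epsilon_i=R_i^TR_i\epsilon_i$ decays exponentially, whatever messages arrive. This gives the first inequality in (7). Lemma 2 yields (14), and $k_i$ and $d_i$ are bounded and nondecreasing.

Conversely, let $W$ and $Z'$ satisfy (3), and take a nonzero $v(0)\in\bigcap_{i\in W}\mathcal U_i$. Then $y_i\equiv0$ for $i\in W$, and $e^{\alpha t}v(t)\not\to0$. Choose $\kappa$ with $Z_\kappa=Z'$. Start each $i\in W$ at $(\xi_i,d_i,k_i)=(0,0,\kappa)$, and let all Byzantine subsystems send $(0,\kappa)$. Members of $W$ trust only members of $W\cup Z$, so their states never change. ∎

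**Remark 1.** Without faults, Theorem 1 contains the conclusion of [1, Theorem 1] and needs no additional messages. Take $\mathcal Z_i=\{\emptyset\}$ and $Z_k=\emptyset$ for all $k$. Rule (J2) is then void, and (J3) can be dropped. Indeed, the coupling terms of $\dot V$ can be written as

$$-k\,\eta^T(G\mathcal L\otimes I)\epsilon+\sum_{i\in\mathcal I}(k-k_i)g_i\,\eta_i^T\sum_{j\in\mathcal N_i}(\epsilon_i-\epsilon_j).$$

Lemma 1(b) and Young's inequality then give (12) without Step 1.

**Remark 2.** A graph is *strongly $r$-robust* with respect to a node set if every nonempty set $W$ disjoint from that set has a member with at least $r$ neighbors outside $W$ [10]. In the $f$-local model, Assumption 1 holds if $\mathcal G$ is strongly $(2f+1)$-robust with respect to $\{i:F_iw\ne0\}$ for each eigenvector $w$ of $S$ whose eigenvalue has real part at least $-\alpha$. To see this, note that an enclosed set that is not jointly detectable is disjoint from one of these sets. By (3), each of its members has at most $2f$ outside neighbors, which is a contradiction. No subsystem needs to detect a whole eigenspace.

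Next we compare (5) with all other observers. A *protocol* assigns to each subsystem a deterministic causal map from its measurement and incoming messages to its estimate and outgoing messages. The maps may depend on the whole network, and the messages may have any size. A protocol is *well posed* if every finite network assembled from copies of these maps has an execution on $[0,\infty)$. Protocols that communicate in rounds have this property. An observer *tolerates* $Z$ if $e^{\alpha t}(\xi_i-v)\to0$ for all $i\notin Z$, all $v(0)$ and all attacks by $Z$.

**Theorem 2.** Let $\mathcal Z_i=\mathcal Z$ for all $i$, where $\mathcal Z$ is closed under taking subsets. Consider the following condition.

(C) For all $Z,Z'\in\mathcal Z$, every source component of the graph obtained from $\mathcal G$ by deleting $Z\cup Z'$ is jointly detectable.

If (C) holds, the observer (5) tolerates every fault set in $\mathcal Z$, from every initial state. If (C) fails, no well-posed protocol tolerates every fault set in $\mathcal Z$.

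*Proof.* A set $W$ satisfying (3) contains a source component of the graph with $Z\cup Z'$ deleted. So (C) implies Assumption 1, and Theorem 1 applies.

The second assertion is a form of the necessary condition in [10]. We prove it by the doubling argument of [21]. Suppose that (C) fails for $Z,Z'\subseteq\mathcal V$ and a source component $W$. Let $v'(t)=e^{St}v_0$ with $0\ne v_0\in\bigcap_{i\in W}\mathcal U_i$. Assemble a network from three groups:

- one copy of $W$, with zero measurements;
- a copy $\mathcal P$ of $\mathcal V\setminus(W\cup Z)$, with zero measurements;
- a copy $\mathcal P'$ of $\mathcal V\setminus(W\cup Z')$, with measurements $F_iv'$.

Members of $\mathcal P$ hear their neighbors from $W\cup\mathcal P$, and members of $\mathcal P'$ hear theirs from $W\cup\mathcal P'$. Members of $W$ hear neighbors in $W$ from $W$, neighbors in $Z'\setminus Z$ from $\mathcal P$, and neighbors in $Z\setminus Z'$ from $\mathcal P'$. All remaining inputs carry a fixed default message. Take an execution of this network.

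Its restriction to $W\cup\mathcal P$ is an execution on $\mathcal G$ with fault set $Z$ and $v=0$. Since $F_iv'=0$ on $W$, its restriction to $W\cup\mathcal P'$ is an execution on $\mathcal G$ with fault set $Z'$ and $v=v'$. If both sets were tolerated, then $e^{\alpha t}\xi_i\to0$ and $e^{\alpha t}(\xi_i-v')\to0$ for $i\in W$. This contradicts $e^{\alpha t}v'\not\to0$. ∎

**Remark 3.** In the $f$-total model, $Z\cup Z'$ is any set of at most $2f$ subsystems. Suppose also that $F_i\in\{F,0\}$, that $(S+\alpha I,F)$ is detectable, and that $S+\alpha I$ is not Hurwitz. Then (C) says that after any such deletion, each remaining subsystem is reachable from a remaining informed one. By Menger's theorem, this holds exactly when each uninformed subsystem is the end of $2f+1$ directed paths that start at informed subsystems and share only that endpoint. For $f=0$ this is Assumption 1 of [1].

We turn to regulation. Under Assumption 2, the equations

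$$X_iS=A_iX_i+B_iU_i+E_i,\qquad0=C_iX_i+D_i\tag{15}$$

have a solution $(X_i,U_i)$ [22, Theorem 1.9]. As in [1], [2], we use

$$u_i=K_{1i}x_i+K_{2i}\xi_i,\qquad K_{2i}=U_i-K_{1i}X_i .\tag{16}$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $A_i+B_iK_{1i}$ is Hurwitz for $i\in\mathcal H$. Then (5) and (16) solve the resilient regulation problem. If the matrices $A_i+B_iK_{1i}+\alpha I$ are Hurwitz, then $\|e_i(t)\|\le C'e^{-\alpha t}$ for $i\in\mathcal H$, with $C'$ independent of the attack.

*Proof.* By (15), the deviation $\tilde x_i=x_i-X_iv$ satisfies

$$\dot{\tilde x}_i=(A_i+B_iK_{1i})\tilde x_i+B_iK_{2i}(\xi_i-v),\qquad e_i=C_i\tilde x_i .$$

The input tends to zero by (14), so $\tilde x_i\to0$. This proves (ii), and also (i), since $x_i=\tilde x_i$ when $v=0$. Under the stronger hypothesis, $e^{\alpha t}\tilde x_i$ is the state of a Hurwitz system whose input has a bound independent of the attack. ∎

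**Remark 4.** Convergence does not require that the faults be identified, and the final counters may differ. The transient can be very large. The proof gives a constant $C$ of order $\sqrt{k^*!}$, where $k^*$ is a sufficiently late occurrence of $Z$ in the list. Persistent noise is not covered, since it can make $d_i$ grow without bound, as it can in [1].

## III. Robust Cooperative Output Regulation with Byzantine Subsystems

### A. Problem Formulation

Now let $A_i,B_i,C_i,E_i$ differ by unknown constant amounts from nominal matrices $\bar A_i,\bar B_i,\bar C_i,\bar E_i$. Subsystem $i$ measures $x_i$ and $C_ix_i$, and it knows $D_i$. We seek controllers that solve the resilient regulation problem for all perturbations in an open neighborhood of zero. In Section III-B we use one more standard hypothesis.

*Assumption 3:* No eigenvalue of $S$ has negative real part.

### B. Distributed Adaptive State Controller

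Let $(\beta,\sigma)$ be a controllable single-input pair such that the characteristic polynomial of $\beta$ is the minimal polynomial of $S$. With the internal model $G_{1i}=I_{p_i}\otimes\beta$, $G_{2i}=I_{p_i}\otimes\sigma$, we use the law of [1]:

$$u_i=K_{xi}x_i+K_{zi}z_i,\qquad\dot z_i=G_{1i}z_i+G_{2i}(C_ix_i+D_i\xi_i).\tag{17}$$

Define

$$A_{ci}=\begin{bmatrix}A_i+B_iK_{xi}&B_iK_{zi}\\G_{2i}C_i&G_{1i}\end{bmatrix},\qquad B_{ci}=\begin{bmatrix}E_i\\G_{2i}D_i\end{bmatrix},\qquad C_{ci}=\begin{bmatrix}C_i&0\end{bmatrix}.$$

We use two facts from [22, Lemmas 1.26 and 1.27], both under Assumption 3. If the nominal matrices satisfy Assumption 2, there are gains that make the nominal $A_{ci}$ Hurwitz. Whenever $A_{ci}$ is Hurwitz, there is a matrix $X_{ci}$ with

$$X_{ci}S=A_{ci}X_{ci}+B_{ci},\qquad C_{ci}X_{ci}+D_i=0.\tag{18}$$

**Theorem 4.** Suppose that Assumptions 1 and 3 hold and that the nominal matrices satisfy Assumption 2. Choose gains that make each nominal $A_{ci}$, $i\in\mathcal H$, Hurwitz. Then (5) and (17) solve the resilient regulation problem for every perturbation that leaves these matrices Hurwitz. Such perturbations form an open neighborhood of zero.

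*Proof.* The observer does not involve $x_i$, so (14) still holds. Put $\chi_i=\operatorname{col}(x_i,z_i)-X_{ci}v$. By (18),

$$\dot\chi_i=A_{ci}\chi_i+\begin{bmatrix}0\\G_{2i}D_i\end{bmatrix}(\xi_i-v),\qquad e_i=C_{ci}\chi_i .$$

Hence $\chi_i\to0$, which gives (i) and (ii). The last assertion holds because the Hurwitz matrices form an open set. ∎

### C. Distributed Adaptive Observer with Output Exchange

Suppose that $F_i\in\{F,0\}$, that $F\in\mathbf R^{l\times q}$ has full row rank, and that $(S+\alpha I,F)$ is detectable. In this case the subsystems need only transmit $(F\xi_i,k_i)$. In [1], output exchange is obtained when the uninformed subsystems form an undirected graph and no subsystem is faulty.

Choose coordinates in which $F=[\,I\ \ 0\,]$, and partition $S$ into blocks $S_{11},S_{12},S_{21},S_{22}$. The pair $(S_{22}+\alpha I,S_{12})$ is detectable, by the eigenvector test. Choose $K$ such that $S_0+\alpha I$ is Hurwitz, where $S_0=S_{22}-KS_{12}$. As in the reduced-order Luenberger observer, put

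$$J=\begin{bmatrix}I\\K\end{bmatrix},\qquad R=\begin{bmatrix}-K&I\end{bmatrix},\qquad\bar S=S_{21}-KS_{11}+S_0K.$$

Then

$$FJ=I,\qquad RJ=0,\qquad RS=S_0R+\bar SF.\tag{19}$$

Choose $L$ such that $S+\alpha I+LF$ is Hurwitz. Let $\mu_{ij}$ be the output estimate received from $j$, which equals $F\xi_j$ when $j$ is normal. The observer is

$$\begin{aligned}\dot\xi_i&=S\xi_i+L(F\xi_i-y_i)&&\text{for informed }i,\\ \dot\xi_i&=S\xi_i-k_iJ\sum_{j\in\mathcal T_i}(F\xi_i-\mu_{ij})&&\text{for uninformed }i,\\ \dot d_i&=\tau_ie^{2\alpha t}\sum_{j\in\mathcal T_i}\|F\xi_i-\mu_{ij}\|^2&&\text{for all }i,\end{aligned}\tag{20}$$

with the counter rules (J1)–(J3).

**Theorem 5.** In the setting of this subsection, suppose that every enclosed set contains an informed subsystem. Then (20) has all the convergence and boundedness properties stated in Theorem 1, and it can replace (5) in Theorems 3 and 4.

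*Proof.* Put $\epsilon_i=e^{\alpha t}F(\xi_i-v)$ and $\epsilon_{ij}=e^{\alpha t}(\mu_{ij}-Fv)$. Take $\Pi_i=0$ for informed subsystems and $\Pi_i=I_l$ for uninformed ones. These projectors satisfy the hypothesis of Lemma 2.

For informed $i$, the signal $e^{\alpha t}(\xi_i-v)$ decays exponentially and is unaffected by the attack. The same is then true of $\epsilon_i$ and of $h_i=\dot\epsilon_i$. This gives the first inequality in (7).

For uninformed $i$, (6) holds with $h_i=e^{\alpha t}F(S+\alpha I)(\xi_i-v)$. By (19), the signal $\phi_i=e^{\alpha t}R(\xi_i-v)$ obeys

$$\dot\phi_i=(S_0+\alpha I)\phi_i+\bar S\epsilon_i .\tag{21}$$

This system is Hurwitz, so $\int_0^t\|\phi_i\|^2\le c+c\int_0^t\|\epsilon_i\|^2$. Since $\operatorname{col}(F,R)$ is invertible, $h_i$ is a fixed linear function of $(\epsilon_i,\phi_i)$. The second inequality in (7) follows.

By Lemma 2, the counters, the $d_i$ and $\epsilon$ are bounded uniformly over attacks, and $\epsilon\to0$. By (21), $\phi_i$ is also uniformly bounded and tends to zero. This proves (14), which is all that Theorems 3 and 4 use. ∎

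## IV. Examples

Both examples use the $1$-total model and can be checked by hand.

*Example 1.* Join two cycles of equal length by edges between corresponding nodes, and make all links bidirectional. This graph is $3$-connected. Let any three subsystems measure $Fv$, with $(S,F)$ observable. After two nodes are deleted, the graph is still connected and contains an informed subsystem. So (C) holds, and (5) and (20) both tolerate one Byzantine subsystem at any prescribed rate. If $l=1$, each link in (20) carries one real signal and an integer that changes finitely often.

For long cycles, the informed subsystems can be placed more than $2\ell$ hops apart, for any given $\ell\ge1$. Each uninformed subsystem then has at most one informed subsystem within $\ell$ hops. Suppose that all uninformed subsystems start with the same wrong estimate. A rule that inspects only the estimates within $\ell$ hops, and discards any deviation that one faulty subsystem could explain, never corrects them, even when no fault is present.

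*Example 2.* Let $\mathcal V=\{1,\dots,N\}$ with $N\ge4$, and let $\mathcal N_i=\{i-1,i-2,i-3\}$ modulo $N$. Take $S=sI_2$ with $s>0$, and $F_i=[\,1\ \ i\,]$. No subsystem can detect the eigenvalue $s$ alone, so conditions based on individually detectable eigenvalues fail.

After at most two deletions, each remaining node still has an edge to the next remaining node around the cycle. The remaining graph is therefore strongly connected. It has at least two nodes, and any two are jointly detectable. So (C) holds, and (5) tolerates one Byzantine subsystem with

$$\Pi_i=I-\frac{F_i^TF_i}{1+i^2},\qquad L_i=-\frac{s+\alpha+1}{1+i^2}\,F_i^T .$$

These gains do not depend on $N$.

## V. Conclusion

We have extended the fully distributed design of [1] to fixed directed networks with Byzantine subsystems and partial measurements, assuming ideal links, identifiable neighbors and a known exosystem matrix. Each observer keeps one estimate, one scalar and one counter. When the subsystems share a description of the possible fault sets, it succeeds on every network on which some well-posed deterministic protocol succeeds. For purely local fault knowledge, we have shown that Assumption 1 is exact for this observer, but not that it is necessary for all observers. Smaller transients, persistent noise and communication delays are left for future work.
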